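\documentclass[10pt]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\bA}{\mathbb{A}}
\newcommand{\bG}{\mathbb{G}}
\newcommand{\bH}{\mathbb{H}}
\newcommand{\bN}{\mathbb{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cost}{\mathrm{cost}}

\begin{document}

\title{Sources of collapsibility for switchable algebras}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Let $\bA$ be a finite algebra. Collapsibility asks that $\bA^m$ be generated by
the tuples within bounded distance of a source of constant tuples. We allow a
source to contain arbitrary tuples, taken up to permutation of co-ordinates, and
ask how large it must be. For idempotent $\bA$, we prove that sources of bounded
size exist precisely when $\bA$ is switchable. For $k$-switchable Gap Algebras
the size needed is $\Theta(k)$ in the worst case. Idempotency cannot be dropped:
changing two table entries of Chen's $3$-element algebra gives a switchable
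algebra whose smallest sources have size $\Theta(\log\log m)$. More generally,
for every $d\geq 1$ we exhibit a switchable algebra on $2^d+1$ elements that
needs size $\Theta((\log\log m)^d)$. Size $O((\log\log m)^k)$ suffices for every
$k$-switchable algebra, and every algebra that is not switchable needs size
$\Omega(m)$.
\end{abstract}

\section{Introduction}

Write $f_\bA(m)$ for the least number of tuples that generate the $m$th power of
a finite algebra $\bA$. Wiegold \cite{Wiegold} showed that for a semigroup this
function is at most linear if there is an identity, and exponential otherwise.
Kearnes, Kiss and Szendrei \cite{KKS} found algebras with polynomial growth of
every degree. An algebra has \emph{polynomially generated powers} (PGP) when
$f_\bA$ has a polynomial upper bound, and \emph{exponentially generated powers}
(EGP) when it has an exponential lower bound. Zhuk \cite{ZhukGap} proved that
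there is no third possibility.

These growth rates matter for the \emph{quantified constraint satisfaction
problem} QCSP$(\Delta)$, in which one evaluates a sentence built from $\forall$,
$\exists$, $\wedge$ and the relations of $\Delta$. Generating sets for the powers
of the polymorphism algebra Pol$(\Delta)$ indicate which assignments to the
universal variables have to be examined. When Pol$(\Delta)$ has the PGP, the
universal quantifiers can be eliminated in polynomial time, leaving an ordinary
CSP with constants \cite{ChenPGP,CMM,ZhukPGP}.

Two kinds of generating set go back to Chen \cite{ChenColl,ChenPGP}; we use the
formulations justified in \cite{CMM,CMMZ}. An algebra is \emph{$K$-collapsible
from a source} $B$, a set of elements, if each of its powers is generated by the
tuples that take some one value from $B$ in all but at most $K$ places. It is
\emph{$k$-switchable} if each power is generated by the tuples that change value
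at most $k$ times when read from left to right. Switchability, for some $k$, is
equivalent to the PGP \cite{ZhukGap}. Collapsibility is stronger: Chen
\cite{ChenPGP} found a switchable algebra that is not collapsible among certain
idempotent $3$-element algebras, the \emph{Gap Algebras}.

Zhuk and Martin \cite{ZM} brought the two notions closer together. They proved
that if $\bA$ is a switchable Gap Algebra, then Pol$(\Delta)$ is collapsible for
each finite set $\Delta$ of invariant relations of $\bA$. They also gave a
collapsible algebra that has no source of size one. The first result was extended
to all switchable idempotent $3$-element algebras in the full version of
\cite{CMZ}, and the matter of larger domains is raised in \cite{CMMZ}.

In this paper we determine how near to collapsible a switchable algebra must be,
on any finite domain and without passing to a finite $\Delta$. The generating
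sets of collapsibility make no reference to an order on the co-ordinates, and up
to permutation of co-ordinates they have boundedly many members. We keep these
features and give up only the demand that a source consist of constant tuples.
Thus, let $\sigma_\bA(m,K)$ be the least size of a set $X$ of $m$-tuples such
that $\bA^m$ is generated by the tuples within Hamming distance $K$ of a
permutation of a member of $X$. In particular, $\sigma_\bA(m,0)$ is the least
number of orbits of the symmetric group $S_m$ that together generate $\bA^m$. The
generating sets of switchability give no useful bound on this number, since over
$n$ elements every tuple can be permuted to have at most $n-1$ switches.

Nonetheless, we prove that \emph{every finite idempotent switchable algebra is
collapsible from a bounded number of periodic tuples}
(Theorem~\ref{thm:periodic}). For Chen's algebra the three tuples $aaa\ldots$,
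$bbb\ldots$ and $abab\ldots$ are enough. For a $k$-switchable idempotent algebra
on a fixed number $n$ of elements, $O(k^{n-1})$ tuples are enough. This improves
to $O(k^{n-2})$ if $n\geq 3$ and the algebra contains a flat semilattice
operation, as Gap Algebras do, and we show that the improved bound is tight
(Theorem~\ref{thm:G}). Hence the second result of \cite{ZM} can be pushed
arbitrarily far: there are $k$-switchable Gap Algebras that need a source of size
$\Omega(k)$, however its tuples are chosen.

Our main lower bound shows that the theorem stops at idempotent algebras. If the
$4$-ary operation of Chen's algebra is redefined on just two arguments, the
algebra remains $2$-switchable, but the size of a smallest source rises from at
most three to $\Theta(\log\log m)$. This persists when the distance $K$ is as
large as $m^{1-\varepsilon}$. Every rate $\Theta((\log\log m)^d)$, for $d$ a
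positive integer, occurs on $2^d+1$ elements (Theorem~\ref{thm:H}). Nothing
faster than a power of $\log\log m$ is possible for a switchable algebra
(Theorem~\ref{thm:loglog}). For fixed $\bA$ and $K$ the picture is as follows.
\[
\begin{array}{l|l}
\mbox{finite algebra } \bA & \ \sigma_\bA(m,K) \\
\hline
\mbox{switchable and idempotent}\ & \ O(1) \\
\mbox{switchable} & \ (\log\log m)^{O(1)},
   \mbox{ and each integer exponent occurs} \\
\mbox{not switchable} & \ \Omega(m)
\end{array}
\]

We know of no earlier study of $\sigma_\bA$. The last line of the table is a
short adaptation of an argument of Zhuk \cite{ZhukGap}. Our examples complete
partial operations with an absorbing element, as is done in \cite{ChenPGP,KKS}.
Two limits on the scope of the results should be noted. The orbit of a periodic
tuple may be exponentially large, so Theorem~\ref{thm:periodic} is a structural
result and we claim no faster algorithm for the QCSP. Also, our examples are
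given by finitely many operations. We leave open whether $\sigma_\bA$ can be
unbounded for a switchable $\bA=\mathrm{Pol}(\Delta)$ with $\Delta$ finite.

\section{Preliminaries}

\noindent\textbf{Globally}: $\bA$ is an algebra on a finite domain $A$ of size
$n\geq 2$, and $k\geq 1$. Idempotency is assumed only where it is stated.
Logarithms are to base $2$, $[m]:=\{1,\ldots,m\}$ and $0\in\bN$.

\medskip

A \emph{switch} of $t\in A^m$ is an index $i$ with $t(i)\neq t(i+1)$. The
\emph{profile} $\#t\in\bN^A$ records how often each value occurs in $t$. Vectors
in $\bN^A$ are compared entrywise, $|z|$ is the sum of the entries of $z$, and
$\one_S$ is the indicator vector of $S\subseteq A$. The greatest number of places
in which $t$ can agree with a permutation of $t'$ is
$\sum_{e\in A}\min(\#t(e),\#t'(e))$.

For $X\subseteq A^m$, let $\Sigma_K(X)$ be the set of tuples that differ in at
most $K$ places from a co-ordinate permutation of a member of $X$. Call $X$ a
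\emph{$K$-source} for $\bA^m$ if $\Sigma_K(X)$ generates $\bA^m$, that is, if no
invariant relation other than $A^m$ contains $\Sigma_K(X)$. Then
$\sigma_\bA(m,K)$ is the least size of a $K$-source. Ordinary collapsibility is
the case in which $X$ consists of constant tuples. Since $\Sigma_K(\{x\})$ has at
most $(2K+1)^n$ profiles,
\[
\sigma_\bA(m,K)\ \leq\ \sigma_\bA(m,0)\ \leq\ (2K+1)^n\,\sigma_\bA(m,K),
\]
so the order of growth in $m$ is the same for all fixed $K$.

Suppose $A=E\cup\{c\}$, where $c\notin E$ and $E$ has distinct elements $a,b$.
The \emph{flat semilattice} operation $s$ is given by $s(x,x)=x$ and $s(x,y)=c$
for $x\neq y$. We say $\bA$ \emph{contains $s$} if $s$ is a term operation of
$\bA$. Writing $t^e$ for the tuple $t$ with each $c$ replaced by $e$, we have
\begin{equation}\label{eq:s}
t=s(t^a,t^b),
\end{equation}
so $E^m$ generates $A^m$ under $s$ (cf.\ \cite[Theorem 3.1.2]{KKS}). Following
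\cite{ZM}, a \emph{Gap Algebra} is an idempotent algebra on $\{a,b,c\}$ that
contains $s$ and whose $2$-element subalgebras are $\{a,c\}$ and $\{b,c\}$.
Chen's algebra is $(\{a,b,c\};r,s)$, where $r$ acts by
\begin{equation}\label{eq:r}
\begin{array}{ccc}
aaab & & a \\
aaba & r & a \\
abbb & \mapsto & b \\
babb & & b
\end{array}
\end{equation}
and is idempotent, and takes the value $c$ on all remaining arguments.

\begin{example}\label{ex:chen}
The tuples $aaa\ldots$, $bbb\ldots$ and $abab\ldots$ form a $1$-source for each
power of Chen's algebra. Let $w=\lfloor m/2\rfloor$. By \eqref{eq:s} and the
symmetry between $a$ and $b$, it is enough to generate each $t\in\{a,b\}^m$ in
which $a$ occurs $x$ times, for $2\leq x\leq w$. Choose two disjoint sets, each
of $w-x$ places where $t$ is $b$, and obtain $t_1,t_2$ by overwriting one or the
other with $a$. Split the places where $t$ is $a$ into two non-empty sets, and
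obtain $t_3,t_4$ by overwriting one or the other with $b$. Then
$t=r(t_1,t_2,t_3,t_4)$. The value $a$ occurs $w$ times in $t_1$ and $t_2$, and
fewer than $x$ times in $t_3$ and $t_4$, so we finish by induction on $x$. Note
that we used $r(b,b,b,b)=b$.
\end{example}

Both of our upper bounds rest on the next two observations.

\begin{lemma}\label{lem:blocks}
Let $\bA$ be $k$-switchable, and let $t\in A^m$ be constant on each of the
disjoint non-empty blocks $B_1,\ldots,B_q\subseteq[m]$. Suppose that the blocks
cover $[m]$ or that $\bA$ is idempotent. Then $t$ is generated by tuples that
agree with $t$ outside the blocks, are constant on each block, and whose sequence
of values on $B_1,\ldots,B_q$ has at most $k$ switches.
\end{lemma}
\begin{proof}
Send $v\in A^q$ to the tuple that is $v(i)$ on $B_i$ and agrees with $t$
elsewhere. Under either hypothesis this is a homomorphism $\bA^q\to\bA^m$, and
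its image contains $t$. Now apply $k$-switchability in $\bA^q$. \qed
\end{proof}

\begin{lemma}\label{lem:pack}
Let a finite set $V$ be coloured with $n$ colours, and let $g_1,\ldots,g_q\leq g$
be natural numbers with $g_1+\cdots+g_q\leq |V|-ng$. Then $V$ has disjoint
monochromatic subsets of sizes $g_1,\ldots,g_q$.
\end{lemma}
\begin{proof}
Choose the subsets one at a time. At least $ng$ elements are always unused, and
some $g$ of these have the same colour. \qed
\end{proof}

\section{Properties of idempotent algebras that are switchable}

\subsection{The upper bound: periodic tuples form a source}

Put
\[
N:=kn(2n+3) \qquad\mbox{and}\qquad L:=N(n+1)+n^2 .
\]
A tuple is \emph{$L$-periodic} if it is a prefix of $www\ldots$ for some word
$w\in A^L$, called a period.

The idea of the following proof is to find in a tuple $N$ large monochromatic
sets, each a little short of a standard size $g$, and to halve the shortfall
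repeatedly. Switchability lets us enlarge all but $k$ of the sets. The $k$
failures are paid for from a reserve of co-ordinates, which idempotency allows us
to hold fixed.

\begin{lemma}\label{lem:main}
Let $\bA$ be idempotent and $k$-switchable, and let $m=Lh$ for an integer
$h\geq k$. Then the $L$-periodic tuples form an $N$-source for $\bA^m$.
\end{lemma}
\begin{proof}
Let $X$ be the set of $L$-periodic $m$-tuples and let $R$ be the subalgebra
generated by $\Sigma_N(X)$. Every vector $hz$ with $z\in\bN^A$ and $|z|=L$ is the
profile of a member of $X$. Therefore
\begin{equation}\label{eq:base}
t\in R \quad\mbox{whenever}\quad \#t\geq hz-y
\mbox{ for some } z,y\in\bN^A \mbox{ with } |z|=L,\ |y|=N.
\end{equation}
Put $g:=(n+1)h$, so that $m=Ng+n^2h$. We prove the following statement by
downward induction on $j$.
\begin{quote}
$P(j)$: if some $j$ distinct values each occur at least $(n-j+1)h$ times in
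$t\in A^m$, then $t\in R$.
\end{quote}
$P(n+1)$ is vacuous and $P(0)$ is the lemma. So let $0\leq j\leq n$, assume
$P(j+1)$, and let $t$ satisfy the hypothesis of $P(j)$ with the $j$-element set
of values $S$.

Let $\lambda\geq 1$ be the power of two with $h/(2k)<\lambda\leq h/k$. For each
value in $S$, set aside $(n-j)h+k\lambda$ of its occurrences in $t$. Among the
other co-ordinates we seek disjoint sets on each of which $t$ is constant: $N$ of
size $g-\lambda$, and $n^2-j(n-j)$ of size $h$. The number of co-ordinates left
over would be
\[
(N-jk)\lambda\ \geq\ \frac{(N-nk)h}{2k}\ =\ ng,
\]
so the sets exist by Lemma~\ref{lem:pack}. Hence there are $F,y_0\in\bN^A$ with
$|F|=n^2$, $F\geq(n-j)\one_S$ and $|y_0|=N$, such that
\[
\#t\ \geq\ hF+k\lambda\one_S+(g-\lambda)y_0 .
\]
Keep $S$ and $F$ fixed. For $\mu\in\{1,2,4,\ldots,\lambda\}$, let $Q_\mu$ be the
set of all $u\in A^m$ such that
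\[
\#u\ \geq\ hF+k\mu\one_S+(g-\mu)y
\quad\mbox{for some } y\in\bN^A \mbox{ with } |y|=N.
\]
As $t\in Q_\lambda$, it suffices to prove $Q_\mu\subseteq R$ by induction on
$\mu$.

(Base case.) For $\mu=1$, apply \eqref{eq:base} with $z=F+(n+1)y$.

(Inductive step.) Suppose $Q_\mu\subseteq R$ and $2\mu\leq\lambda$, and let
$u\in Q_{2\mu}$. There are disjoint sets $W,B_1,\ldots,B_N\subseteq[m]$ such that
$u$ has profile $hF+2k\mu\one_S$ on $W$, each $B_i$ has size $g-2\mu$, and $u$ is
constant on each $B_i$. The number of co-ordinates outside these sets is
$2\mu(N-kj)\geq\mu N$. We may therefore add $\mu$ of them to each $B_i$ to form
disjoint \emph{cells} $C_i\supseteq B_i$ of size $g-\mu$.

Apply Lemma~\ref{lem:blocks} to the following list of blocks: $B_1$, the
singletons of $C_1\setminus B_1$, then $B_2$, the singletons of
$C_2\setminus B_2$, and so on. It shows that $u$ is generated by tuples $u'$ that
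agree with $u$ on $W$, are constant on every $B_i$, and are constant on all but
at most $k$ cells. We check that each such $u'$ is in $R$.

(Case 1: on some $B_i$ the value of $u'$ is outside $S$.) This value occurs at
least $g-2\mu\geq nh$ times. Each value in $S$ occurs at least $(n-j)h$ times on
$W$. Thus $u'\in R$ by $P(j+1)$.

(Case 2: on every $B_i$ the value of $u'$ is in $S$.) Let $y'(e)$ be the number
of $i$ such that $u'$ is $e$ on $B_i$. A constant cell supplies $g-\mu$
occurrences of its value. Each of the at most $k$ other cells $C_i$ supplies at
least $g-2\mu$ occurrences of the value on $B_i$. Adding the contribution of $W$,
\[
\#u'\ \geq\ (hF+2k\mu\one_S)+\big((g-\mu)y'-k\mu\one_S\big).
\]
Thus $u'\in Q_\mu\subseteq R$. \qed
\end{proof}

\begin{theorem}\label{thm:periodic}
Let $\bA$ be idempotent and $k$-switchable. For every $m$, the $L$-periodic
tuples form a $(k+1)L$-source for $\bA^m$. For $K\geq(k+2)L$ we have
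\[
\sigma_\bA(m,K)\leq\binom{L+n-1}{n-1},
\]
and if $\bA$ contains $s$ then $\sigma_\bA(m,K)\leq\binom{L+n-2}{n-2}$.
\end{theorem}
\begin{proof}
The first claim is trivial if $m<kL$. Otherwise write $m=Lh+\rho$ with $h\geq k$
and $0\leq\rho<L$. By idempotency, appending a fixed suffix of length $\rho$ is a
homomorphism $\bA^{Lh}\to\bA^m$. So by Lemma~\ref{lem:main} the $L$-periodic
tuples form an $(N+\rho)$-source, and $N+\rho\leq(k+1)L$.

Two $L$-periodic $m$-tuples whose periods have the same profile agree, after a
permutation, in all but fewer than $L$ places. At the cost of $L$ further changes
we therefore need only one period of each profile, which gives the first bound.
If $\bA$ contains $s$, then \eqref{eq:s} shows that periods over $E$ suffice,
because $t\in\Sigma_{(k+1)L}(\{x\})$ implies $t^e\in\Sigma_{(k+1)L}(\{x^e\})$.
This gives the second bound. \qed
\end{proof}

The theorem also holds in terms of adversaries, which are used to define
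collapsibility in \cite{ChenColl,ZM}. An \emph{adversary} is an $m$-tuple of
subsets of $A$. The full adversary $(A,\ldots,A)$ is \emph{composable} from a
family of adversaries if there are members $(A^j_1,\ldots,A^j_m)$, $j\in[q]$, of
the family and a term operation $f$ with $f(A^1_i,\ldots,A^q_i)=A$ for all $i$.
The device below of using $n$ co-ordinates for each variable is from \cite{CMM}.

\begin{corollary}
Let $\bA$ be idempotent and $k$-switchable. For every $m$, the full adversary is
composable from the co-ordinate permutations of the adversaries obtained from
$(\{x(1)\},\ldots,\{x(m)\})$, with $x$ an $L$-periodic tuple, by replacing at
most $(k+1)L+k$ entries with $A$.
\end{corollary}
\begin{proof}
Order $[m]\times A$ lexicographically, and let $\iota\in A^{[m]\times A}$ be
given by $\iota(i,e)=e$. It is generated by tuples $t$ with at most $k$ switches.
Such a $t$ is constant on $\{i\}\times A$ for all $i$ outside some set $J$ of
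size at most $k$. Hold $t$ fixed on $J\times A$, by idempotency, and apply
Theorem~\ref{thm:periodic} to the remaining $m-|J|$ constants. Since a periodic
tuple of length $m-|J|$ extends to one of length $m$, we obtain
$\iota=f(t_1,\ldots,t_q)$, where each adversary
$(t_j(\{i\}\times A))_{i\in[m]}$ is entrywise contained in one of the stated
form. Reading this equation on $\{i\}\times A$ shows that every element of $A$ is
produced at position $i$. \qed
\end{proof}

\subsection{The lower bound: algebras that need a large source}

Let $A=E\cup\{c\}$ with $|E|=d\geq 2$, and let $\mathcal V$ be the set of words
in $E^{k+2}$ with at most $k$ switches. For $i\in[k+2]$, call
$(v(i))_{v\in\mathcal V}\in E^{\mathcal V}$ the \emph{$i$th row}. The rows are
distinct and non-constant, because $\mathcal V$ includes all words with at most
one switch. For each $u\in E^{k+2}\setminus\mathcal V$ we may therefore define an
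operation $p_u:A^{\mathcal V}\to A$ by
\[
\begin{array}{ccc}
\mbox{the $i$th row} & p_u & u(i) \\
(x,\ldots,x) & \mapsto & x \\
\mbox{else} & & c.
\end{array}
\]
Let $\bG_{d,k}$ be the idempotent algebra on $A$ whose operations are $s$ and all
the $p_u$. When $E=\{a,b\}$ every row contains both $a$ and $b$, so $\bG_{2,k}$
is a Gap Algebra.

\begin{lemma}
$\bG_{d,k}$ is $k$-switchable.
\end{lemma}
\begin{proof}
Suppose $t\in E^m$ has more than $k$ switches. Choose $k+2$ consecutive maximal
runs of equal values in $t$, and let $u$ be their sequence of values. For
$v\in\mathcal V$, obtain $t_v$ by overwriting these runs according to $v$. Then
$t=p_u((t_v)_{v\in\mathcal V})$ and each $t_v$ has fewer switches than $t$. By
induction we generate $E^m$, and then $A^m$ by \eqref{eq:s}. \qed
\end{proof}

Suppose that $j:=\lfloor k/(5d)\rfloor$ is positive, and put $q:=2dj$. For
$z\in\bN^E$ with $|z|=j$, give each $e\in E$ the \emph{capacity}
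$\kappa_z(e):=mz(e)/j+m/q$, and let
\[
C_z:=\{t\in E^m : \#t(e)\leq\kappa_z(e) \mbox{ for all } e\in E\}.
\]
The capacities add up to $m+dm/q$. If $m\geq q$ their integer parts add up to at
least $m$, and so $C_z$ is non-empty.

\begin{lemma}\label{lem:cap}
The relation $A^m\setminus C_z$ is invariant under $\bG_{d,k}$.
\end{lemma}
\begin{proof}
If $s(t,t')\in C_z$ then $t=t'\in C_z$. Now suppose that
$t=p_u((t_v)_{v\in\mathcal V})$ is in $C_z$. We must find $v\in\mathcal V$ with
$t_v\in C_z$. As $t$ avoids $c$, the co-ordinates split into a set $V_0$, on
which all the $t_v$ agree with $t$, and sets $V_1,\ldots,V_{k+2}$, where the
arguments form the $i$th row on $V_i$. On $V_i$ the tuple $t$ is $u(i)$ and the
tuple $t_v$ is $v(i)$.

Call $i\in[k+2]$ \emph{heavy} if $|V_i|>m/q$, and \emph{light} otherwise. Fewer
than $q$ indices are heavy, and for these we put $v(i):=u(i)$. Let the
\emph{load} of $e\in E$ be the number of co-ordinates given the value $e$ so far,
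including those in $V_0$. Since $t\in C_z$, no load exceeds its capacity yet.

Order $E$ and make its first element the current value. Go through the light
indices $i$ in increasing order. Let $v(i)$ be the current value if its capacity
permits; otherwise abandon that value for good and try the next one. An abandoned
value $e$ has load greater than $\kappa_z(e)-m/q$. These lower bounds add up to
$m$, so we never abandon all $d$ values. Hence $v$ is defined everywhere and
respects the capacities.

The subword of $v$ on the light indices has at most $d-1$ switches, and each
heavy index adds at most two. Since $d-1+2q\leq 5dj\leq k$, we have
$v\in\mathcal V$ and $t_v\in C_z$. \qed
\end{proof}

\begin{theorem}\label{thm:G}
For $d\geq 2$, $k\geq 1$ and $m>k(K+1)$,
\[
\sigma_{\bG_{d,k}}(m,K)\ \geq\ \binom{\lfloor k/(5d)\rfloor+d-1}{d-1}.
\]
\end{theorem}
\begin{proof}
We may assume $j\geq 1$. Then $m>q$ and $m>4jK$. Let $X$ be a $K$-source. By
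Lemma~\ref{lem:cap}, $\Sigma_K(X)$ meets every $C_z$. Suppose that a single
$\Sigma_K(\{x\})$ contains $t\in C_z$ and $t'\in C_{z'}$, with $z\neq z'$. Then
$t$ agrees with a permutation of $t'$ in at least $m-2K$ places, whence
\[
m-2K\ \leq\ \sum_{e\in E}\min(\kappa_z(e),\kappa_{z'}(e))
\ \leq\ \frac{m(j-1)}{j}+\frac{dm}{q}\ =\ m-\frac{m}{2j}.
\]
This contradicts $m>4jK$. So $|X|$ is at least the number of vectors $z$. \qed
\end{proof}

Here $n=d+1$. For fixed $n\geq 3$, the last bound of Theorem~\ref{thm:periodic}
and the bound of Theorem~\ref{thm:G} are thus both $\Theta(k^{n-2})$. For $n=3$
we have $L=108k+9$, and they read as follows.

\begin{corollary}
Every $k$-switchable Gap Algebra $\bA$ has $\sigma_\bA(m,K)\leq 108k+10$ for all
$m$ and all $K\geq(k+2)(108k+9)$. Some $k$-switchable Gap Algebra $\bA$ has
$\sigma_\bA(m,K)>k/10$ whenever $m>k(K+1)$.
\end{corollary}

\section{About algebras that are not switchable}

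We use the following result of Zhuk \cite[Theorems 3 and 7]{ZhukGap}. If $\bA$ is
not switchable and $q\geq n$, then $\bA^{2q}$ is not generated by
\[
D_q:=\{u\in A^{2q} : u(2i-1)=u(2i) \mbox{ for some } i\in[q]\}.
\]
The identification of variables in the next proof is that of
\cite[Lemma 6]{ZhukGap}, applied to two sets of unequal size.

\begin{proposition}\label{prop:egp}
If $\bA$ is not switchable, then
$\displaystyle\sigma_\bA(m,K)\geq\frac{m-n-1}{2^n(2K+n+1)}$.
\end{proposition}
\begin{proof}
Let $q=n^2m^2$, let $R$ be the subalgebra generated by $D_q$, and take
$u\in A^{2q}\setminus R$. Some pair $(e_1,e_2)$ equals $(u(2i-1),u(2i))$ for at
least $m^2$ indices $i$.

Let $1\leq j\leq m-n-1$. Partition $[m]$ into a set $I$ of size $j$, a set $J$ of
size $m-n-j$, and $n$ further co-ordinates named by the elements of $A$. Define
$\pi:[2q]\to[m]$ as follows. Send $|I||J|$ of the pairs of positions $(2i-1,2i)$
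carrying $(e_1,e_2)$ bijectively to the pairs in $I\times J$. Send every other
position $l$ to the co-ordinate named $u(l)$. The relation
$\{t\in A^m : t\circ\pi\in R\}$ is invariant, and it contains every $t$ for which
$t(I)$ meets $t(J)$. It omits the tuple that is $e_1$ on $I$, is $e_2$ on $J$,
and is $e$ at the co-ordinate named $e$.

Thus, if $X$ is a $K$-source, some $t\in\Sigma_K(X)$ has
$t(I)\cap t(J)=\emptyset$. The number of entries of $t$ that lie in $S:=t(I)$ is
between $j$ and $j+n$. For some $x\in X$, the number of entries in $S$ is
therefore between $j-K$ and $j+n+K$. There are $2^n|X|$ pairs $(x,S)$, and each
serves at most $2K+n+1$ values of $j$. \qed
\end{proof}

\begin{corollary}
A finite idempotent algebra $\bA$ is switchable iff, for some constant $C$ and
all $m$, $\bA^m$ is generated by a union of at most $C$ orbits of $S_m$.
\end{corollary}
\begin{proof}
Combine Theorem~\ref{thm:periodic}, Proposition~\ref{prop:egp} and the inequality
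$\sigma_\bA(m,0)\leq(2K+1)^n\sigma_\bA(m,K)$. \qed
\end{proof}

\section{Collapsibility without idempotency}

\subsection{The upper bound: doubly logarithmically many blocks}

\begin{theorem}\label{thm:loglog}
Let $\bA$ be $k$-switchable and $m\geq 2$. Then $\sigma_\bA(m,0)\leq f_\bA(q)$
for some $q\leq 64n^3k^2+(2k+1)\lceil 2\log\log m\rceil$. In particular,
$\sigma_\bA(m,0)=O((\log\log m)^k)$.
\end{theorem}
\begin{proof}
For a list $w$ of positive integers with sum $m$, let $\Pi(w)$ be the set of
tuples that are constant on each class of some partition of $[m]$ with class
sizes $w$. Call $w$ \emph{generating} if $\Pi(w)$ generates $\bA^m$. The list of
$m$ ones is generating, and we shall shorten it repeatedly.

Suppose a generating list $w$ consists of $M\geq 64n^3k^2$ copies of a number
$G$, followed by a list $v$. Put $g:=\lfloor\sqrt{M/n}\rfloor\geq 8nk$, and write
$M=M'g+\rho$ with $0\leq\rho<g$. Then
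\[
k\ <\ ng\ \leq\ M'\ \leq\ 2\sqrt{nM}\ \leq\ M^{2/3}.
\]
Let $t\in\Pi(w)$, and colour the $M$ classes of size $G$ by the value of $t$. By
Lemma~\ref{lem:pack} we can merge them into $M'$ monochromatic groups
$B_1,\ldots,B_{M'}$ of $g-1$ classes each and one monochromatic group of $\rho$
classes, leaving $M'$ single classes $B'_1,\ldots,B'_{M'}$. Apply
Lemma~\ref{lem:blocks} to the blocks $B_1,B'_1,B_2,B'_2,\ldots,B_{M'},B'_{M'}$,
followed by the last group (if $\rho>0$) and the classes belonging to $v$. These
blocks cover $[m]$. Each of the resulting tuples is constant on $B_i\cup B'_i$
for at least $M'-k$ indices $i$. Consequently the list
\[
\underbrace{gG,\ldots,gG}_{M'-k},\
\underbrace{(g-1)G,\ldots,(g-1)G}_{k},\
\underbrace{G,\ldots,G}_{k},\ \rho G,\ v
\]
is generating, where $\rho G$ is omitted if it is zero.

This step replaces $M$ by a number at most $M^{2/3}$, and lengthens $v$ by at
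most $2k+1$. After at most $\lceil 2\log\log m\rceil$ steps we have
$M<64n^3k^2$, and so a generating list $w$ whose length $q$ is as claimed.

The tuples that are constant on the classes of one fixed partition with sizes $w$
form a subalgebra isomorphic to $\bA^q$. The permutations of its $f_\bA(q)$
generators generate $\Pi(w)$, and hence $\bA^m$. Finally $f_\bA(q)=O(q^k)$, by
counting the tuples with at most $k$ switches. \qed
\end{proof}

\subsection{The lower bound: addition without carry}

Fix $d\geq 1$, and let $E=\{a,b\}^d$ and $A=E\cup\{c\}$. For $i\in[d]$, define a
$4$-ary operation $r_i$ on $A$ as follows. Suppose that the four arguments lie in
$E$, that they agree in each component other than the $i$th, and that their $i$th
components form one of the four rows displayed in \eqref{eq:r}. Then $r_i$ keeps
the common components and takes its $i$th component from \eqref{eq:r}. In every
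other case $r_i$ has the value $c$. Let
\[
\bH_d:=(A;\ s,r_1,\ldots,r_d).
\]
Thus $\bH_1$ differs from Chen's algebra only in that $aaaa$ and $bbbb$ are sent
to $c$.

\begin{lemma}\label{lem:Hgen}
$\bH_d$ is $2d$-switchable, and $f_{\bH_d}(q)\leq(4q)^d$ for all $q\geq 1$.
\end{lemma}
\begin{proof}
For $P\subseteq[q]$, let $a_P\in\{a,b\}^q$ be the tuple that is $a$ exactly on
$P$, and define $b_P$ dually. Let $Y$ consist of all $a_P$ and $b_P$ for which
$P$ is a singleton or an initial segment, possibly empty. Then $|Y|\leq 4q$, and
each member of $Y$ has at most two switches. Call $P$ \emph{good} if both $a_P$
and $b_P$ lie in the closure of $Y$ under the partial operation given by the four
rows of \eqref{eq:r}. Complements of good sets are good.

Suppose that $P_1,P_2,P_3,P_4$ are good and partition $[q]$, where empty parts
are allowed. The partial operation sends $(b_{P_4},b_{P_3},a_{P_1},a_{P_2})$ to
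$a_{P_1\cup P_2}$, and it sends $(b_{P_2},b_{P_1},a_{P_3},a_{P_4})$ to
$b_{P_1\cup P_2}$. So $P_1\cup P_2$ is good.

Now take an ordering of $[q]$ all of whose initial segments are good, such as the
usual one. Let $l,l'$ be consecutive in it, preceded by the set $P$ and followed
by the set $P'$. The partition $P,\{l'\},\{l\},P'$ shows that $P\cup\{l'\}$ is
good. Hence all initial segments are still good after $l$ and $l'$ are exchanged.
Such exchanges reach every ordering, so every set is good.

View a tuple in $E^q$ as a $d$-tuple of tuples in $\{a,b\}^q$. Applying what we
have proved to one component at a time, we see that $Y^d$ generates $E^q$, and
then $A^q$ by \eqref{eq:s}. The members of $Y^d$ have at most $2d$ switches. \qed
\end{proof}

Write $\langle\xi\rangle$ for the fractional part of a real number $\xi$. Given
$m$ and an integer $\ell\geq 1$, put
\[
\theta_\ell:=\frac{\ell+1/4}{m}
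\qquad\mbox{and}\qquad
Z_\ell:=\{x\in\{0,\ldots,m\} : \langle\theta_\ell x\rangle\leq 1/4\}.
\]
As $\langle\theta_\ell m\rangle=1/4$, we have $x\in Z_\ell$ exactly when adding
the fractional parts of $\theta_\ell x$ and $\theta_\ell(m-x)$ produces no carry.
In particular, $x\in Z_\ell$ iff $m-x\in Z_\ell$. For $t\in A^m$, let
$\alpha_i(t)$ be the number of entries of $t$ that lie in $E$ and have $i$th
component $a$.

\begin{lemma}\label{lem:carry}
Let $\ell_1,\ldots,\ell_d$ be positive integers with each
$\theta_{\ell_i}\leq 1/2$. Then
\[
R:=\{t\in A^m : c \mbox{ occurs in } t, \mbox{ or }
\alpha_i(t)\in Z_{\ell_i} \mbox{ for some } i\}
\]
is invariant under $\bH_d$, and $R\neq A^m$.
\end{lemma}
\begin{proof}
If $s(t,t')\notin R$ then $t=t'\notin R$. Suppose for a contradiction that
$t_1,\ldots,t_4\in R$ but $t=r_i(t_1,\ldots,t_4)\notin R$. As $t$ avoids $c$, so
do the $t_j$, and they agree with $t$ in all components other than the $i$th.
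Hence $\alpha_i(t_j)\in Z_{\ell_i}$ for each $j$.

Let $x_1,\ldots,x_4$ be the numbers of co-ordinates at which the $i$th components
of the arguments form $aaab$, $aaba$, $abbb$ and $babb$, respectively. There are
no other possibilities, so $x_1+x_2+x_3+x_4=m$. (This is where idempotency would
break the argument.) The numbers $\alpha_i(t_1),\ldots,\alpha_i(t_4)$ are
$m-x_4$, $m-x_3$, $x_1$ and $x_2$, so every $x_j$ is in $Z_{\ell_i}$. The sum of
the four numbers $\langle\theta_{\ell_i}x_j\rangle$ thus lies in $[0,1]$. It is
congruent to $1/4$ modulo $1$, so it equals $1/4$. It follows that
$\alpha_i(t)=x_1+x_2\in Z_{\ell_i}$, a contradiction.

For each $i$, the least integer $x$ with $\theta_{\ell_i}x>1/4$ satisfies
$x\leq m$ and $\theta_{\ell_i}x\leq 3/4$, so it is not in $Z_{\ell_i}$. The
components of a tuple in $E^m$ can be chosen independently, and hence
$R\neq A^m$. \qed
\end{proof}

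It remains to fit any small set of tuples inside such a relation. Numbers very
near $0$ or $m$ lie in $Z_\ell$ automatically, provided that $\ell$ is not too
large. The others can be put there by Dirichlet's pigeonhole argument for
simultaneous approximation, at the price of increasing $\ell$. To measure this
price, for $x\in\{0,\ldots,m\}$ put $\xi(x):=\min(x,m-x)/m$ and
\[
\cost_T(x):=
\begin{cases}
\dfrac{5\log(1/\xi(x))}{T} & \mbox{if } \xi(x)>2^{-2T},\\[6pt]
0 & \mbox{otherwise.}
\end{cases}
\]

\begin{lemma}\label{lem:dirichlet}
Let $K\geq 1$, $T\geq 4$ and $m\geq 2^{3T}K$. Let $P\subseteq\{0,\ldots,m\}$
satisfy $\sum_{x\in P}\cost_T(x)\leq 1$. Then there is $\ell\geq 1$ such that
$\theta_\ell\leq 1/2$ and $Z_\ell$ contains every $y\in\{0,\ldots,m\}$ that is
within $K$ of a member of $P$.
\end{lemma}
\begin{proof}
Let $P':=\{x\in P:\xi(x)>2^{-2T}\}$. For $x\in P'$, put
$n_x:=\lceil 8/\xi(x)\rceil$. As $\xi(x)\leq 1/2$, we have
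$n_x\leq 9/\xi(x)\leq\xi(x)^{-5}$. The hypothesis therefore gives
$Q:=\prod_{x\in P'}n_x\leq 2^T$.

Divide $[0,1)^{P'}$ into $Q$ boxes, by cutting the side indexed by $x$ into $n_x$
equal intervals. Two of the points $(\langle i\xi(x)\rangle)_{x\in P'}$, for
$0\leq i\leq Q$, share a box. Subtracting, we find $\ell$ with
$1\leq\ell\leq 2^T$ such that $\ell\xi(x)$ is within $\xi(x)/8$ of an integer for
all $x\in P'$. (If $P'$ is empty, take $\ell=1$.) Note that
\[
\theta_\ell\ \leq\ \theta_\ell K\ \leq\ 2^{T+1}\cdot 2^{-3T}\ =\ 2^{1-2T}\ \leq\ 1/2 .
\]
Let $x\in P$, and let $y\in\{0,\ldots,m\}$ with $|y-x|\leq K$. By the symmetry of
$Z_\ell$ we may assume $x=\xi m$, where $\xi=\xi(x)$.

(Case 1: $x\in P'$.) From $\cost_T(x)\leq 1$ we get $\xi\geq 2^{-T/5}$, so
$\theta_\ell K\leq 2^{1-2T}\leq\xi/8$. Hence
$\theta_\ell y=\ell\xi+\xi/4+\theta_\ell(y-x)$ is congruent modulo $1$ to a
number in $[0,\xi/2]\subseteq[0,1/4]$.

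(Case 2: $x\notin P'$.) Here
$0\leq\theta_\ell y\leq 2^{T+1}\cdot 2^{-2T}+2^{1-2T}\leq 1/4$. \qed
\end{proof}

\begin{proposition}\label{prop:lower}
Let $K\geq 1$ and $m\geq 2^{16}K$, and put $U:=\lfloor\log\log(m/K)\rfloor-3$.
Then
\[
\sigma_{\bH_d}(m,K)\ >\ \frac{1}{10}\left(\frac{U}{2d}\right)^d .
\]
\end{proposition}
\begin{proof}
Let $\mathcal T:=\{4,8,\ldots,2^{U+1}\}$. It has $U\geq 1$ elements, and each
$T\in\mathcal T$ satisfies $m\geq 2^{3T}K$. For fixed $x$, the number
$\cost_T(x)$ is always below $10$, and once it is non-zero it halves each time
$T$ doubles. Using $1-2^{-1/d}\geq 1/(2d)$, we get
\[
\sum_{T\in\mathcal T}\cost_T(x)^{1/d}\ \leq\ \frac{10^{1/d}}{1-2^{-1/d}}
\ \leq\ 2d\cdot 10^{1/d}.
\]
Let $X\subseteq A^m$ have at most $U^d/(10(2d)^d)$ elements. A minimum is at most
the geometric mean, so
\begin{align*}
\sum_{(T_1,\ldots,T_d)\in\mathcal T^d}\ \sum_{t\in X}\
   \min_{i\in[d]}\cost_{T_i}(\alpha_i(t))
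&\ \leq\ \sum_{t\in X}\ \prod_{i=1}^d\ \sum_{T\in\mathcal T}
   \cost_T(\alpha_i(t))^{1/d} \\
&\ \leq\ 10(2d)^d\,|X|\ \leq\ U^d .
\end{align*}
Thus, for some $(T_1,\ldots,T_d)$, the sum over $t\in X$ on the left is at most
$1$. Assign each $t\in X$ to an index $i$ at which its minimum is attained, and
let $P_i$ be the set of the numbers $\alpha_i(t)$ for $t$ assigned to $i$. Apply
Lemma~\ref{lem:dirichlet} to $P_i$ and $T_i$ to obtain $\ell_i$.

If $t$ is assigned to $i$ and $t'\in\Sigma_K(\{t\})$, then
$|\alpha_i(t')-\alpha_i(t)|\leq K$, and so $\alpha_i(t')\in Z_{\ell_i}$. Hence
$\Sigma_K(X)$ is contained in the relation $R$ of Lemma~\ref{lem:carry}, and $X$
is not a $K$-source. \qed
\end{proof}

\begin{theorem}\label{thm:H}
Fix $d\geq 1$ and $0<\varepsilon\leq 1$. The algebra $\bH_d$, on $2^d+1$
elements, is $2d$-switchable, and
\[
\sigma_{\bH_d}(m,K)=\Theta\big((\log\log m)^d\big)
\]
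as $m\to\infty$, uniformly for $0\leq K\leq m^{1-\varepsilon}$.
\end{theorem}
\begin{proof}
Switchability and the upper bound come from Lemma~\ref{lem:Hgen} and
Theorem~\ref{thm:loglog}. For the lower bound we may assume $K\geq 1$, as
$\sigma_{\bH_d}(m,K)$ is non-increasing in $K$. Then
$\log\log(m/K)\geq\log\log m-\log(1/\varepsilon)$, and
Proposition~\ref{prop:lower} applies for large $m$. \qed
\end{proof}

\begin{corollary}
There is a $2$-switchable, non-idempotent algebra on $3$ elements, containing
$s$, for which the least number of orbits of $S_m$ that generate the $m$th power
is $\Theta(\log\log m)$. In particular, Theorem~\ref{thm:periodic} fails without
idempotency, whatever the period and the distance.
\end{corollary}

\begin{thebibliography}{10}

\bibitem{CMM}
C.~Carvalho, F.~Madelaine and B.~Martin.
From complexity to algebra and back: digraph classes, collapsibility and the PGP.
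In \emph{LICS 2015}, pp.~462--474. arXiv:1501.04558.

\bibitem{CMMZ}
C.~Carvalho, F.~Madelaine, B.~Martin and D.~Zhuk.
The complexity of quantified constraints: collapsibility, switchability and the
algebraic formulation.
\emph{ACM Trans. Comput. Log.} 24 (2023). arXiv:2106.13154.

\bibitem{CMZ}
C.~Carvalho, B.~Martin and D.~Zhuk.
The complexity of quantified constraints using the algebraic formulation.
In \emph{MFCS 2017}, pp.~27:1--27:14. Full version: arXiv:1701.04086.

\bibitem{ChenColl}
H.~Chen.
The complexity of quantified constraint satisfaction: collapsibility, sink
algebras, and the three-element case.
\emph{SIAM J. Comput.} 37 (2008), 1674--1701.

\bibitem{ChenPGP}
H.~Chen.
Quantified constraint satisfaction and the polynomially generated powers
property.
\emph{Algebra Universalis} 65 (2011), 213--241.

\bibitem{KKS}
K.~A. Kearnes, E.~W. Kiss and \'A.~Szendrei.
Growth rates of algebras, I: pointed cube terms. arXiv:1311.2352.

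\bibitem{Wiegold}
J.~Wiegold.
Growth sequences of finite semigroups.
\emph{J. Austral. Math. Soc. Ser. A} 43 (1987), 16--20.

\bibitem{ZhukGap}
D.~Zhuk.
The size of generating sets of powers.
\emph{J. Combin. Theory Ser. A} 167 (2019), 91--103.
Statements are numbered as in arXiv:1504.02121.

\bibitem{ZhukPGP}
D.~Zhuk.
The complexity of the Quantified CSP having the polynomially generated powers
property. arXiv:2110.09504.

\bibitem{ZM}
D.~Zhuk and B.~Martin.
Switchability and collapsibility of Gap Algebras. arXiv:1510.06298.

\end{thebibliography}

\end{document}
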